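# Path subadditivity of information on arbitrary graphs: A ferromagnetic bound for asymmetric observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary labels on a graph are often learned from noisy observations of their pairwise products. A basic question is whether the information about two labels is at most the sum of the information carried by the paths between them. This is known for symmetric observation channels. For asymmetric channels, which include the edges of a sparse stochastic block model, it has been proved only on series–parallel graphs. We prove it on every graph, with no loss in the constant, for a class of asymmetric channels that contains all channels with likelihood ratios in $[3/5,5/3]$. We obtain a stronger inequality: the $\chi^2$ information is at most the correlation of a ferromagnetic Ising model whose couplings are given by the single-edge informations. The proof uses a gauge average, which confines the effect of asymmetry to cycles. It yields a non-asymptotic Kesten–Stigum bound for two-community models with arbitrary geometry and bounded contrast. Strongly skewed channels on general graphs remain open.

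## I. Introduction

Community detection, synchronization and structured prediction share the following model [1–3]. The vertices of a finite graph carry independent uniform labels $\sigma_v\in\{\pm1\}$. For each edge $e=\{x,y\}$, the product $\sigma_e=\sigma_x\sigma_y$ passes through its own noisy channel, and the learner sees the output $Y_e$. What can be learned about two labels is measured by the $\chi^2$ information
$$
I_{uv}:=\mathbb E\big[\,\mathbb E[\sigma_u\sigma_v\mid Y]^2\,\big].
$$
For a single edge we write $t_e:=\mathbb E[\sigma_e\mid Y_e]$ and $p_e:=\mathbb E\,t_e^2$, and we denote the law of $t_e$ by $\mu_e$. A path $\gamma$ observed on its own carries the information $\prod_{e\in\gamma}p_e$. Path subadditivity is the inequality
$$
I_{uv}\le\sum_{\gamma:u\to v}\ \prod_{e\in\gamma}p_e, \tag{1}
$$
where $\gamma$ runs over self-avoiding paths. It reduces an impossibility proof for all learning algorithms to a count of paths.

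Evans, Kenyon, Peres and Schulman proved subadditivity of information on trees and asked for an extension to graphs with loops [4]. For symmetric channels, meaning that $\mu_e$ is even, Abbe and Boix-Adserà [5] and Polyanskiy and Wu [6] bounded the information by a connection probability in bond percolation. This implies Eq. (1). Many observations are asymmetric, however. In a sparse network, a present link is much more informative than an absent one.

For asymmetric channels, the bound of Ref. [6] replaces $p_e$ by a contraction coefficient, which is strictly larger whenever $\mathbb E\,t_e^3\neq0$. The loss is exponential in the length of a path, so the bound misses the threshold of the stochastic block model. Abbe and Boix-Adserà later proved Eq. (1) for all channels on series–parallel graphs and left general graphs open [7]. We know of no later progress on that question.

We remove the restriction on the graph at the price of a condition on the channels.

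**Theorem.** *Suppose that each edge satisfies at least one of the following conditions.*

*(i) $|\mu_e(B)-\mu_e(-B)|\le p_e\,[\mu_e(B)+\mu_e(-B)]$ for every Borel set $B$.*

*(ii) $|\mathbb E\,t_e^3|\le \frac14p_e$ and $\mathbb E|t_e|^3\le\frac7{12}p_e$.*

*Then, on every finite graph,*
$$
I_{uv}\ \le\ \langle\sigma_u\sigma_v\rangle_{\rm Ising}\ \le\ \sum_{\gamma:u\to v}\ \prod_{e\in\gamma}p_e, \tag{2}
$$
*where the middle term is the correlation of the ferromagnet with $\tanh J_e=p_e$.*

Condition (i) includes all symmetric channels. Condition (ii) holds whenever $|t_e|\le1/4$, that is, whenever the likelihood ratio lies in $[3/5,5/3]$. Neither condition involves the degrees, the girth or the size of the graph.

The rest of the paper proceeds as follows. In Section II we replace the channels by erasure channels, using a gauge average to bound the cost of each replacement. In Section III we show that these costs fit within the correlations of the ferromagnet, which proves the theorem under condition (i). Section IV treats condition (ii). Section V gives two examples, parallel observations and block models. Section VI compares the result with information percolation, and the last section states what remains open.

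## II. Gauge invariance in $\chi^2$ information

It costs nothing to allow observations of arbitrary parities. Let $V$ be finite, and let the edges $e_1,\dots,e_N$ be subsets of $V$, with repetitions allowed. For $A\subset V$ put $\sigma_A=\prod_{v\in A}\sigma_v$. We fix $A$ and bound $I_A:=\mathbb E\big[\mathbb E[\sigma_A\mid Y]^2\big]$.

Let $Q_e$ be the marginal law of $Y_e$. Given $\sigma$, the observation $Y_e$ has density $1+t_e\sigma_e$ with respect to $Q_e$. The law $\mu_e$ is supported in $[-1,1]$ and has mean zero. We call such a law *centered*. For $t\in[-1,1]^N$ define
$$
Z_A(t):=2^{-|V|}\sum_\sigma\sigma_A\prod_e(1+t_e\sigma_e)=\sum_{F:\,\partial F=A}\ \prod_{e\in F}t_e , \tag{3}
$$
where $\partial F$ is the set of vertices that lie in an odd number of edges of $F$. Put $Z:=Z_\emptyset$, so that $|Z_A|\le Z$, and write
$$
M_A:=Z_A/Z,\qquad \Psi:=Z_A^2/Z,
$$
both taken to be zero where $Z=0$. The data have density $Z$ with respect to $\bigotimes_eQ_e$, and the posterior mean of $\sigma_A$ is $M_A$. Hence
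$$
I_A=\int\Psi(t)\prod_e\mu_e(dt_e). \tag{4}
$$

We first examine the dependence on one edge $e$, as in Refs. [5, 6]. Fix the other coordinates, and let $Z_0,\alpha,\beta,m$ be the values of $Z,M_A,M_{A\triangle e},M_e$ at $t_e=0$. Put $c=\beta-\alpha m$. If $Z_0>0$ and $1+sm>0$, then at $t_e=s$ we have
$$
Z=Z_0(1+sm),\qquad M_A=\alpha+\frac{cs}{1+sm}. \tag{5}
$$
For a centered law $\mu$ and $|m|<1$, define
$$
\chi_\mu(m):=\int\frac{1-s^2}{1+sm}\,\mu(ds)=1-(1-m^2)\int\frac{s^2}{1+sm}\,\mu(ds).
$$
The two expressions agree because their integrands differ by $sm$. Expanding $\Psi=ZM_A^2$ and dropping the terms linear in $s$, we obtain
$$
\int\Psi\,\mu(dt_e)=Z_0\left[\alpha^2+\frac{c^2}{1-m^2}\big(1-\chi_\mu(m)\big)\right]. \tag{6}
$$
There are two degenerate cases. If $Z_0=0$, then $\Psi$ vanishes for every $s$. If $|m|=1$, then $c=0$ and $\Psi$ is affine in $s$. In both cases the integral is the same for all centered laws. Therefore, for centered $\mu,\mu'$ and any values of the other coordinates,
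$$
\chi_\mu\ge\chi_{\mu'}\ \text{on }(-1,1)\quad\Longrightarrow\quad\int\Psi\,\mu(dt_e)\le\int\Psi\,\mu'(dt_e). \tag{7}
$$
This is the $\chi^2$ form of the less-noisy order [8]. The erasure channel that reveals its input with probability $r$ has the law
$$
\varepsilon_r=(1-r)\delta_0+\tfrac r2(\delta_1+\delta_{-1}),\qquad \chi_{\varepsilon_r}\equiv1-r .
$$

We also need the inequalities of Griffiths, Kelly, Sherman and Ginibre [9, 10]. If $q\in[0,1]^N$ and $|\theta_e|\le q_e$ for all $e$, then for all $B,C\subset V$,
$$
|M_B(\theta)|\le M_B(q),\qquad M_{B\triangle C}(q)\ge M_B(q)M_C(q). \tag{8}
$$
Ginibre's proof covers the endpoint $q_e=1$, and we recall it. Write a second configuration as $\sigma\tau$. The product
$$
(1+q_e\sigma_e)(1+\theta_e\tau_e\sigma_e)=(1+q_e\theta_e\tau_e)+(q_e+\theta_e\tau_e)\sigma_e
$$
has nonnegative coefficients in $\sigma_e$. Multiply over $e$ and average against $\sigma_B(1\pm\tau_B)$. This gives $Z_B(q)Z(\theta)\pm Z(q)Z_B(\theta)\ge0$, which is the first inequality. Taking $\theta=q$ and averaging against $\sigma_B\sigma_C(1-\tau_C)$ gives the second.

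Now suppose that all edges satisfy condition (i), and index their laws and variances by $j=1,\dots,N$. Let $\bar\mu_j$ be the even part of $\mu_j$. The condition says that
$$
\mu_j(ds)=\big(1+\vartheta_j(s)\big)\bar\mu_j(ds),\qquad \vartheta_j\text{ odd},\qquad|\vartheta_j|\le p_j . \tag{9}
$$
Since $\mu_j$ is centered, $\int s\,\vartheta_j(s)\,\bar\mu_j(ds)=0$. Define
$$
\rho_j:=M_{e_j}(0,\dots,0,p_{j+1},\dots,p_N),\qquad r_j:=1-\frac{1-p_j}{1+p_j\rho_j}. \tag{10}
$$
On a graph, $\rho_j$ is the ferromagnetic correlation between the endpoints of $e_j$ through the later edges. We replace $\mu_j$ by $\varepsilon_{r_j}$ one edge at a time. Put
$$
L_j:=\int\Psi\ d\big(\varepsilon_{r_1}\otimes\dots\otimes\varepsilon_{r_j}\otimes\mu_{j+1}\otimes\dots\otimes\mu_N\big),
$$
so that $L_0=I_A$. We claim that $L_{j-1}\le L_j$.

For $g\in\{\pm1\}^V$, consider the gauge transformation
$$
t_e\to g_et_e,\qquad g_e=\prod_{v\in e}g_v .
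$$
By Eq. (3), it preserves $Z$ and multiplies $Z_A$ by a sign. Hence it preserves $\Psi$. It also preserves the product of even laws
$$
\nu=\varepsilon_{r_1}\otimes\dots\otimes\varepsilon_{r_{j-1}}\otimes\bar\mu_j\otimes\dots\otimes\bar\mu_N .
$$
Following Nishimori [11], we change variables and average over $g$. As the functions $\vartheta_i$ are odd,
$$
\begin{aligned}
L_{j-1}&=\int\Psi(t)\;2^{-|V|}\sum_g\prod_{i\ge j}\big(1+g_{e_i}\vartheta_i(t_i)\big)\,d\nu\\
&=\int\Psi(t)\,Z(\theta)\big(1+\rho\,\vartheta_j(t_j)\big)\,d\nu ,
\end{aligned}\tag{11}
$$
where
$$
\theta=\big(0,\dots,0,\vartheta_{j+1}(t_{j+1}),\dots,\vartheta_N(t_N)\big),\qquad\rho=M_{e_j}(\theta).
$$
Neither $Z(\theta)\ge0$ nor $\rho$ depends on $t_j$. Moreover, $|\rho|\le\rho_j$ by Eqs. (8) and (9). The gauge average has thus multiplied the asymmetry of edge $j$ by a factor of size at most $\rho_j$.

Fix all coordinates except $t_j$. The law $\tilde\mu=(1+\rho\vartheta_j)\bar\mu_j$ is centered and has variance $p_j$. It also satisfies
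$$
\Big|\int s(1-s^2)\,d\tilde\mu\Big|=\Big|\rho\int s(1-s^2)\vartheta_j\,d\bar\mu_j\Big|\le\rho_j\,p_j(1-p_j).
$$
For $p_j<1$, the Cauchy–Schwarz inequality gives
$$
\chi_{\tilde\mu}(m)\ge\frac{\big[\int(1-s^2)\,d\tilde\mu\big]^2}{\int(1-s^2)(1+sm)\,d\tilde\mu}\ge\frac{1-p_j}{1+p_j\rho_j}=1-r_j . \tag{12}
$$
For $p_j=1$, the bound $\chi_{\tilde\mu}\ge1-r_j=0$ is trivial.

By Eq. (7), replacing $\tilde\mu$ by $\varepsilon_{r_j}$ in Eq. (11) can only increase the integral. The result is the integral of $\Psi(t)Z(\theta)$ against $\nu$ with its $j$th factor changed to $\varepsilon_{r_j}$. The same gauge average identifies this integral with $L_j$. The claim follows, and so
$$
I_A\le L_N. \tag{13}
$$

## III. Ferromagnetic inequality

We next show that $L_N\le M_A(p)$, where $p=(p_1,\dots,p_N)$. The right-hand side is the correlation of the ferromagnet with $\tanh J_e=p_e$.

Let $\omega_j\in\{0,1\}$ be independent with means $r_j$, indicating which parities the erasure channels reveal. The posterior is then uniform on an affine subspace. The squared posterior mean of $\sigma_A$ is one if $\sigma_A$ is a product of revealed parities, and zero otherwise. The same is true of $M_A(\omega)$, so $L_N=\mathbb E\,M_A(\omega)$. Put
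$$
K_j:=\mathbb E\,M_A(\omega_1,\dots,\omega_j,p_{j+1},\dots,p_N),
$$
so that $K_N=L_N$ and $K_0=M_A(p)$.

Fix $\omega_1,\dots,\omega_{j-1}$ and apply Eq. (5) to edge $j$. All other coordinates are nonnegative, so Eq. (8) gives $c\ge0$ and $m\ge\rho_j\ge0$. The conditional values of $K_j$ and $K_{j-1}$ are, respectively,
$$
\alpha+\frac{c\,r_j}{1+m}\qquad\text{and}\qquad\alpha+\frac{c\,p_j}{1+p_jm}.
$$
The first is at most the second, because
$$
r_j=1-\frac{1-p_j}{1+p_j\rho_j}\le1-\frac{1-p_j}{1+p_jm}=\frac{p_j(1+m)}{1+p_jm}.
$$
Thus $K_j\le K_{j-1}$ for every $j$. Together with Eq. (13), this proves that under condition (i)
$$
I_A\le M_A(p). \tag{14}
$$

The path bound now follows as in Fisher's estimate for the ferromagnet [12]. Every $F$ with $\partial F=A$ contains an inclusion-minimal set $\gamma$ with $\partial\gamma=A$, and then $\partial(F\setminus\gamma)=\emptyset$. By Eq. (3),
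$$
Z_A(p)\le Z(p)\sum_{\gamma\ \mathrm{minimal}}\ \prod_{e\in\gamma}p_e. \tag{15}
$$
On a graph with $A=\{u,v\}$, the minimal sets are the self-avoiding paths from $u$ to $v$. This proves Eq. (2) under condition (i).

## IV. Enlargement of the channel class

Condition (i) fails for the sparse block model, where the two values of $t_e$ have different magnitudes. We reach such channels by comparing them with mixtures of channels that satisfy (i).

Suppose that $\chi_{\mu_e}\ge\chi_{\mu_e'}$ for each edge, where
$$
\mu_e'=\sum_kw_{e,k}\,\mu_{e,k}
$$
is a finite mixture of centered laws. Assume that each $\mu_{e,k}$ satisfies (i) with its own variance $p_{e,k}$, and put $p_e'=\sum_kw_{e,k}p_{e,k}$. Draw the indices $k_e$ independently with probabilities $w_{e,k}$. Equations (4), (7) and (14) give
$$
I_A\le\mathbb E\,M_A\big((p_{e,k_e})_e\big)\le M_A(p'). \tag{16}
$$
The last step is Jensen's inequality in each coordinate. It applies because $c,m\ge0$ in Eq. (5), so that $M_A$ is separately concave on $[0,1]^N$.

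It remains to find such a mixture without increasing the variance. Let $\mu$ satisfy (ii), with variance $p>0$ and third moment $\kappa$. For $|d|\le1/2$, define
$$
\mu^{(d)}=\frac{1+d}6\,\delta_{1}+\frac{1-d}6\,\delta_{-1}+\frac{1-d}3\,\delta_{1/2}+\frac{1+d}3\,\delta_{-1/2}.
$$
This law is centered, with variance $1/2$ and third moment $d/4$. It satisfies (i), since $|\vartheta|=|d|\le1/2$. The law $\delta_0$ also satisfies (i). We take
$$
\mu'=(1-2p)\,\delta_0+2p\,\mu^{(d)},\qquad d=2\kappa/p .
$$
Condition (ii) gives $|d|\le1/2$. It also gives $p^{3/2}\le\int|s|^3d\mu\le7p/12$, and hence $p<1/2$. Thus $\mu'$ is a probability law with the same first three moments as $\mu$.

For any centered law with these moments,
$$
\chi_\mu(m)=1-p+\kappa m+m^2R_\mu(m),\qquad R_\mu(m):=\int\frac{s^2(1-s^2)}{1+sm}\,\mu(ds). \tag{17}
$$
For the original law,
$$
R_\mu(m)\ge\int s^2(1-|s|)\,\mu(ds)\ge\frac{5p}{12}.
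$$
For the mixture,
$$
R_{\mu'}(m)=\frac p8\cdot\frac{2+dm}{1-m^2/4}\le\frac p8\cdot\frac52\cdot\frac43=\frac{5p}{12}.
$$
Therefore $\chi_\mu\ge\chi_{\mu'}$. Edges that satisfy (i), including those with $p_e=0$, are left unchanged. Equation (16) then holds with $p'=p$. Together with Eq. (15), this completes the proof of the theorem.

The proof gives $I_A\le M_A(p)$ for arbitrary parities, so it also covers hypergraphs and binary linear codes. It contains the multi-terminal form of subadditivity as well. To reveal the labels in a set $W\not\ni u$, add a noiseless observation of each singleton $\{w\}$ with $w\in W$. These channels are symmetric, and Eq. (15) with $A=\{u\}$ gives
$$
\mathbb E\big[\mathbb E[\sigma_u\mid Y,(\sigma_w)_{w\in W}]^2\big]\le\sum_{w\in W}\ \sum_{\gamma:u\to w}\ \prod_{e\in\gamma}p_e .
$$

## V. Simple examples

We give one example that explains the form of the bound and one that applies it to community detection.

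### A. Two observations in parallel

Let two edges join $u$ and $v$, with centered laws $\mu,\mu'$ of variances $p,p'$. Equation (4) gives
$$
1-I_{uv}=\iint\frac{(1-s^2)(1-s'^2)}{1+ss'}\,\mu(ds)\,\mu'(ds'), \tag{18}
$$
where the integrand is zero if $ss'=-1$. Take
$$
\mu=\mu'=\tfrac9{32}\delta_1+\tfrac7{32}\delta_{-1}+\tfrac18\delta_{1/4}+\tfrac38\delta_{-1/4}.
$$
This law is centered and satisfies (i), because $|\vartheta|\le1/2$ and $p=17/32$. Equation (18) yields
$$
1-I_{uv}=\Big(\frac58\cdot\frac{16}{17}+\frac38\cdot\frac{16}{15}\Big)(1-p)^2=\frac{84}{85}(1-p)^2 .
$$
Thus $I_{uv}$ exceeds the connection probability $1-(1-p)^2$. The percolation bound with parameters $p_e$ is false even within the class covered by our theorem.

On this graph the ferromagnetic bound holds for all channels. Any centered law satisfies $|\kappa|\le p(1-p)$, as one sees by expanding $\int(1\mp s)(s\pm p)^2d\mu\ge0$. Applying the Cauchy–Schwarz inequality to Eq. (18), as in Eq. (12), we find
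$$
I_{uv}\le\frac{p+p'}{1+pp'} .
$$
The right-hand side is the Ising correlation. Equality holds for the Z-channels, whose laws are supported on $\{1,-p\}$ and $\{1,-p'\}$.

A two-terminal network is itself a channel with input $\sigma_u\sigma_v$. Under series composition, both $I_{uv}$ and the Ising correlation multiply. The series and parallel rules are increasing in each argument. By induction, Eq. (2) holds for all channels on two-terminal series–parallel graphs, which sharpens the path bound of Ref. [7] on those graphs.

### B. Block models with arbitrary geometry

Let each pair of $n$ vertices be linked independently, given the labels, with probability
$$
w_{xy}(1+\tau_{xy}\sigma_x\sigma_y),\qquad 0\le w_{xy}\le\tfrac12,\qquad|\tau_{xy}|\le\tfrac14 .
$$
The known symmetric arrays $w$ and $\tau$ are otherwise arbitrary. They may describe degree corrections, spatial positions, or a mixture of assortative and disassortative links.

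A present link has $t=\tau_{xy}$, and an absent link has $t=-\tau_{xy}w_{xy}/(1-w_{xy})$. Condition (ii) therefore holds, with
$$
p_{xy}=\frac{\tau_{xy}^2w_{xy}}{1-w_{xy}} .
$$
Let $\lambda$ be the largest eigenvalue of the matrix $P=(p_{xy})$ with zero diagonal, and put $I_{uu}=1$. If $\lambda<1$, bounding paths by walks in Eq. (2) gives
$$
\sum_{u,v}I_{uv}\le\sum_{k\ge0}\mathbf 1^{\mathsf T}P^k\mathbf 1\le\frac n{1-\lambda}.
$$
For any estimator $\hat\sigma(Y)\in[-1,1]^n$, conditioning on $Y$ and applying the Cauchy–Schwarz inequality yields
$$
\mathbb E\Big(\frac1n\sum_v\hat\sigma_v\sigma_v\Big)^2\le\frac1n\Big(\sum_{u,v}I_{uv}\Big)^{1/2}\le\frac1{\sqrt{n(1-\lambda)}} . \tag{19}
$$
This holds for every $n$, and the graph need not be locally tree-like.

For the homogeneous model with link probabilities $a/n$ and $b/n$, the eigenvalue tends to
$$
\lambda_*=\frac{(a-b)^2}{2(a+b)} .
$$
Recovery is possible when $\lambda_*>1$ [13], so the threshold in Eq. (19) cannot be improved. Impossibility for $\lambda_*<1$ is due to Mossel, Neeman and Sly [14], and Ref. [15] extends it to degree corrections. Those results need no restriction on $a/b$, but they are asymptotic and rely on local tree structure. The general-graph bound of Ref. [6] requires the strictly stronger condition $(\sqrt a-\sqrt b)^2<1$.

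Our bound also determines the information that remains below the threshold. For fixed $a\ne b$ with $3/5\le a/b\le5/3$ and $\lambda_*<1$,
$$
\lim_{n\to\infty}n\,I_{uv}=\frac{\lambda_*}{1-\lambda_*}\qquad(u\neq v). \tag{20}
$$
All edges have the same information $p$, with $np\to\lambda_*$. Equation (2) gives $I_{uv}\le p/(1-np)$ for large $n$, which is the upper bound.

For the lower bound we use the standard path statistic [13]. Let $h=\sum_\gamma\prod_{e\in\gamma}t_e$, summed over self-avoiding paths from $u$ to $v$ of length at most a fixed $\ell$. Since $\mathbb E[t_e\mid\sigma]=p\sigma_e$,
$$
\mathbb E[h\,\sigma_u\sigma_v]=S:=\sum_{|\gamma|\le\ell}p^{|\gamma|}=\frac1n\sum_{k=1}^\ell\lambda_*^k+O(n^{-2}).
$$
The products $\sigma_e$ along a path are independent, so the diagonal terms of $\mathbb E\,h^2$ sum to $S$. Since $\mathbb E[t_e^2\mid\sigma]\le2p$, two distinct paths contribute at most $2^\ell p^{|\gamma\cup\gamma'|}$. Their union is connected and contains a cycle. If it has $k$ vertices, it has at least $k$ edges, and there are $O(n^{k-2})$ such pairs. Hence $\mathbb E\,h^2=S+O(n^{-2})$. The inequality $I_{uv}\ge S^2/\mathbb E\,h^2$ proves Eq. (20) on letting $n\to\infty$ and then $\ell\to\infty$.

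## VI. Relation to information percolation

References [5, 6] compare each channel with an erasure channel in the presence of arbitrary information from the other edges. By Eq. (6), such a comparison requires the reveal probability
$$
\eta_e=\sup_{|m|<1}\big(1-\chi_{\mu_e}(m)\big).
$$
Equation (17) shows that $\eta_e=p_e$ exactly when the third moment vanishes. Otherwise every edge pays for its asymmetry, even on a tree.

In Eq. (10), an edge pays only through the correlation $\rho_j$ between its endpoints. This correlation vanishes when the edge closes no cycle with later edges. The payment has a familiar form: $r_j$ is the probability that $e_j$ is open in the Fortuin–Kasteleyn representation of the ferromagnet [16], given that the earlier edges are closed. This is why the total cost stays within the Ising correlation. On graphs with many short cycles, percolation with parameters $\eta_e$ can still give the smaller number, so the two bounds complement each other.

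Our inequality can also be read as a second-moment principle. Under the product law in Eq. (4), the monomials in Eq. (3) are orthogonal, so $\mathbb E\,Z_A(t)^2=Z_A(p)$. With expectations taken under this law, Eq. (14) becomes
$$
\mathbb E\,\frac{Z_A^2}{Z}\le\frac{\mathbb E\,Z_A^2}{\mathbb E\,Z^2}.
$$
The annealed ratio bounds the Bayes-optimal correlation even when $\mathbb E\,Z^2$ is exponentially large.

## VII. Conclusion

We have proved path subadditivity of $\chi^2$ information on every graph for channels that satisfy condition (i) or (ii). The proof passes through a stronger ferromagnetic bound, which holds for arbitrary parity observations. For block models of bounded contrast, it gives the Kesten–Stigum bound in any geometry and the exact leading term of the subcritical information in the homogeneous case.

We have not settled the question for all channels, and the constant $1/4$ is the limit of our method. For a centered law satisfying (i),
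$$
|\kappa|=\Big|\int\big(s^3-\tfrac34s\big)\,\vartheta\,d\bar\mu\Big|\le\frac p4 .
$$
This bound passes to mixtures. By Eq. (17), a comparison that preserves $p$ must also preserve $\kappa$. Channels with $|\kappa|>p/4$ therefore need another idea. The series–parallel case suggests that Eq. (2) holds for them as well, and we leave this as a conjecture.
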